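# Balanced Affinity Updates Recover Checkerboards with Distinct Margins at the Optimal Order of Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusion methods for biclustering rely on affinity graphs built from pairwise distances, which are uninformative when the signal is weak. This article shows that re-estimating the graphs during optimization can remove this obstacle. We study adaptive biconvex biclustering with its nearest-neighbor update replaced by a doubly stochastic one. The data form an $n\times p$ checkerboard of small amplitude $\mu$ in unit-variance sub-Gaussian noise, with fixed numbers and proportions of clusters. Suppose the row clusters have distinct averages, and likewise the column clusters. Once $\mu^2$ exceeds a constant times $\log(np)/\min(n,p)$, the suitably tuned iterates fuse into exactly the true biclusters after finitely many steps and then converge, with high probability. Under Gaussian noise, no estimator improves this level by more than a constant factor. In contrast, for square matrices with Gaussian noise and standard nearest-neighbor affinities computed once, no convex or biconvex solution has the true pattern when $\log n/n\ll\mu^2\ll(n\log n)^{-1/2}$.

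*Keywords:* convex biclustering, exact recovery, latent block model, proximal algorithms, doubly stochastic matrices

## 1 Introduction

Biclustering partitions the rows and the columns of a data matrix so that its mean is constant on each resulting block. Convex biclustering (Chi et al. 2017) does so by penalizing distances between pairs of fitted rows and pairs of fitted columns, extending sum-of-norms clustering (Hocking et al. 2011). Each pair carries an affinity, usually computed from its distance in the raw data. The method therefore needs a good indication of the clusters before it starts.

One response is to recompute the affinities from the current fit, as in biconvex clustering (Chakraborty and Xu 2023). Rosen, Chi and Xu (2026) combine this device with learned feature weights in their adaptive biconvex biclustering (BCBC). The adaptive versions lead most of their simulations. Their theory, however, concerns fixed graphs, and they leave the effect of the updates open. It is not obvious that updating should help, since a fit computed from a bad graph might only confirm that graph.

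Earlier guarantees do not settle the matter. The prediction bounds of Tan and Witten (2015), Chi et al. (2020), Rosen, Chi and Xu (2026) and Rosen and Xu (2026) contain the penalty evaluated at the truth, so they depend on the quality of a given graph. Sun et al. (2021) prove exact recovery for one-way clustering when the given within-cluster affinities are sufficiently dominant. Dunlap and Mourrat (2022) treat distance-based affinities in fixed dimension. We know of no recovery guarantee for sum-of-norms biclustering with updated affinities.

We prove one at the optimal order of signal strength. The algorithm is adaptive BCBC with one change: its affinities are doubly stochastic, following Zass and Shashua (2006) and Zhang et al. (2023). Call the average of the signal along a row or column its *margin*. For weak checkerboards with fixed cluster proportions and nonconstant margins, Theorem 1 shows that the algorithm fuses two rows, or two columns, exactly when their margins agree. It thus recovers every such checkerboard with distinct margins, although its initial graphs are nearly uniform. Theorem 2 shows that, for square Gaussian data, nearest-neighbor affinities computed once still fail when the squared signal is $n^{1/2-o(1)}$ times larger.

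Distinctness of margins is a standard identifiability condition for latent block models (Keribin et al. 2015), and it fails only on a null set of block matrices. That margins suffice for recovery is known: the Largest Gaps algorithm sorts and thresholds them (Channarond et al. 2012, Brault and Channarond 2016). Our contribution is to show that an iteration driven by pairwise distances extracts this information by itself, at signal levels where the standard fixed-graph estimators fail.

Section 2 gives the objective and the model. Section 3 describes the algorithm and the mechanism behind it, and Section 4 states the guarantees. Proofs are in the appendix.

We write $\operatorname{av}$ for an average. For vectors or matrices, $\langle x,y\rangle$ is the *average* of the entrywise products and $|x|=\langle x,x\rangle^{1/2}$, while $\|\cdot\|_2$ and $\|\cdot\|_F$ are unnormalized. For $M\in\mathbb R^{n\times p}$, let $\|M\|_{\max}$ be the largest absolute entry, and set
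$$\|M\|_{\rm rc}=\max\Big(\max_i|M_{i\cdot}|,\ \max_\ell|M_{\cdot\ell}|\Big),\qquad \|M\|_\circ=\|M\|_{\rm op}/\sqrt{np}.$$
The centering projection in any dimension is $\Pi$. Primes mark the column versions of row quantities.

## 2 Adaptive Formulation

For $w$ in the probability simplex, put $\omega_\ell=w_\ell^2+\lambda w_\ell$. The BCBC objective is
$$F(U,w)=f(U)+\frac12\sum_\ell\omega_\ell\|X_{\cdot\ell}-U_{\cdot\ell}\|_2^2,\tag{1}$$
$$f(U)=\gamma\Big(\sum_{i<j}\sqrt{\Phi_{ij}}\,\|U_{i\cdot}-U_{j\cdot}\|_2+\sum_{\ell<m}\sqrt{\Psi_{\ell m}}\,\|U_{\cdot\ell}-U_{\cdot m}\|_2\Big).$$
The standard row affinities of a matrix $U$ are
$$\sqrt{\Phi_{ij}}\ \propto\ \mathbb 1\{\text{one of } i,j \text{ is among the } k \text{ nearest neighbors of the other}\}\;e^{-\tau|U_{i\cdot}-U_{j\cdot}|^2}.\tag{2}$$

In high dimensions such graphs favor rows of small norm, known as hubs (Radovanović et al. 2010). Doubly stochastic normalization removes the dependence on norms (Landa et al. 2021). Let
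$$\bar d^2=\operatorname{av}_{i,j}|U_{i\cdot}-U_{j\cdot}|^2,\qquad c_{ij}=\tau|U_{i\cdot}-U_{j\cdot}|^2/\bar d^2,$$
with $c=0$ if $\bar d=0$. The *balanced affinities* of $U$ are
$$P=\arg\min\Big\{\sum_{i,j}\big(c_{ij}P_{ij}+\tfrac12P_{ij}^2\big):\ P=P^\top,\ P_{ij}\ge0,\ \operatorname{av}_jP_{ij}=1\text{ for all }i\Big\}.\tag{3}$$
This is the quadratically regularized transport affinity of Zhang et al. (2023), with the diagonal retained. By the optimality conditions, a feasible $P$ solves (3) if and only if
$$P_{ij}=(u_i+u_j-c_{ij})_+\quad\text{for some }u\in\mathbb R^n.\tag{4}$$
Define $P'$ from the columns in the same way. We normalize as Rosen, Chi and Xu do, taking $\sqrt{\Phi_{ij}}=P_{ij}/(n^2\sqrt p)$ and $\sqrt{\Psi_{\ell m}}=P'_{\ell m}/(p^2\sqrt n)$.

The data follow the latent block model
$$X_{i\ell}=\mu B_{z_iz'_\ell}+E_{i\ell}.\tag{5}$$
Here $B\in\mathbb R^{K\times K'}$ is fixed and $\mu>0$. The row labels $z_i$ are i.i.d. with fixed positive probabilities, as are the column labels $z'_\ell$. The errors have mean zero, variance one and uniformly bounded sub-Gaussian norm. All these variables are independent. Uninformative features correspond to a constant column of $B$ and may make up any fixed share of the features.

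The row margins are $\alpha_k=\mathbb E B_{kz'_1}$ and the column margins are $\alpha'_l=\mathbb E B_{z_1l}$. The *row classes* are the level sets of $i\mapsto\alpha_{z_i}$, and column classes are defined likewise. With distinct margins, the classes are the clusters.

## 3 Methods

Algorithm 1 applies proximal alternating linearized minimization (PALM; Bolte et al. 2014) to (1), refreshing the affinities at every iteration. Steps 2 and 3, including their step sizes, are those of Rosen, Chi and Xu (2026, Algorithm 2).

> **Algorithm 1: Adaptive BCBC with balanced affinities.**
> Fix $\nu^->0$ and start from $U^0=X$ and $w^0=\mathbf 1/p$. For $t=0,1,\dots$:
>
> 1. Compute $P,P'$ from $U^t$ by (3). These define $f$.
> 2. With $\Omega=\operatorname{diag}(\omega^t)$ and $\nu_1=\max(1,2\max_\ell\omega^t_\ell)$, set $Y=U^t+(X-U^t)\Omega/\nu_1$ and $U^{t+1}=\arg\min_V f(V)+\frac{\nu_1}2\|V-Y\|_F^2$.
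> 3. With $D_\ell=\|X_{\cdot\ell}-U^{t+1}_{\cdot\ell}\|_2^2$ and $\nu_2=\max(\nu^-,2\|D\|_2)$, let $w^{t+1}$ be the projection of $\big(w^t_\ell-(w^t_\ell+\lambda/2)D_\ell/\nu_2\big)_\ell$ onto the simplex.

We write $\eta=\gamma/(np)$ for the effective step length.

### 3.1 Amplification of the Margins

The following account is informal. Since $\omega_\ell$ is of order $p^{-2}$, the early iterations barely feel the data term and simply shrink the previous iterate. While all distances are nearly equal, one step approximately solves
$$V+h(\Pi V+V\Pi)=U$$
for a small $h$. This divides the centered row means and column means by $1+h$, because only one penalty acts on each. It divides the doubly centered part, which holds almost all the noise, by $1+2h$. When the noise has shrunk to size $r$, the centered margins therefore have size $\mu\sqrt r$. They become visible in the distances near $r=\mu^2$. (Unequal shrinkage rates also drive blurring mean shift; see Carreira-Perpiñán 2006.)

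With fixed graphs this state is transient. With updates, the edges between classes vanish, each class fuses, and the data term restores the block means.

The main obstacle is an instability. A sum-of-norms penalty moves all rows at about the same speed, so shorter rows shrink proportionally faster. Their lengths initially differ by about $\sqrt{\log(np)/\min(n,p)}$. We show that these relative differences grow no faster than $r^{-1/2}$, which is exactly the rate at which the margins gain on the noise.

## 4 Finite-Sample Guarantees for Adaptive Biclustering

Constants may depend on $B$, the label probabilities and the sub-Gaussian bound. The conditions on the signal and the tuning are
$$\frac{\log(np)}{\varepsilon^2\min(n,p)}\le\mu^2\le\varepsilon^2,\tag{6}$$
$$\frac1{\varepsilon\mu p^2}\le\eta\le\varepsilon\mu^2,\qquad 0\le\lambda\le\frac1p.\tag{7}$$

**Theorem 1.** *There is $\tau_0$ such that every $\tau\ge\tau_0$ admits $\varepsilon_0>0$ with the following property. If (6) and (7) hold for some $\varepsilon\le\varepsilon_0$, then with probability at least $1-1/(np)$ Algorithm 1 satisfies these statements.*

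*(a) If the row margins are not all equal, then for every $t\ge2/\eta$ we have $U^t_{i\cdot}=U^t_{j\cdot}$ if and only if $i$ and $j$ belong to the same row class. The row affinity graph is then the union of the complete graphs on the classes.*

*(b) The same holds for the columns.*

*(c) If neither set of margins is constant, then $(U^t,w^t)$ converges to a stationary point of (1) for the final affinities. The limit $U^\infty$ has the fusion pattern in (a) and (b), and on each block it is the $\omega^\infty$-weighted average of $X$.*

*In particular, if $K,K'\ge2$ and the margins are distinct on each side, the true biclusters are recovered exactly and $\max_{i,\ell}|U^\infty_{i\ell}-\mu B_{z_iz'_\ell}|\le C\varepsilon\mu$.*

Under (6), the choice $\gamma=n$ satisfies the condition on $\eta$. It requires no knowledge of $\mu$ and gives recovery within $2p$ iterations. The numbers of clusters are not inputs, and the output needs no thresholding. When neither set of margins is constant, the theorem also shows that distinctness is necessary for this algorithm, because clusters with equal margins are merged.

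The lower bound on the signal in (6) has the optimal order.

**Proposition 1.** *Let $K,K'\ge2$ and let the noise be Gaussian. There is $c>0$ such that, if $n,p\to\infty$ with $\mu^2\le c\log(np)/\min(n,p)$, every estimator recovers both partitions with probability tending to zero.*

We next consider affinities that stay fixed. Call $U$ a *fit* if it minimizes $F(\cdot,w)$ for some $w$ in the simplex and some $\gamma,\lambda\ge0$, where $\Phi$ and $\Psi$ may also be rescaled separately. Convex biclustering solutions are fits, as are all local minimizers and stationary points of BCBC. A fit has the *true pattern* if its row and column fusions are exactly the clusters.

The *leakage* of a graph is the smallest fraction of its edge weight that crosses a split of the true clusters into two nonempty groups. The edge weights are $\sqrt{\Phi_{ij}}$ or $\sqrt{\Psi_{\ell m}}$.

**Theorem 2.** *Let $K,K'\ge2$.*

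*(a) Suppose (6) holds with $\varepsilon$ sufficiently small. With probability at least $1-1/(np)$, simultaneously for all pairs of graphs whose leakages both exceed $C\mu$, no fit has the true pattern.*

*(b) Let $\mu\to0$ and $\mu^2\min(n,p)/\log(np)\to\infty$. Compute the affinities once from $X$, with fixed $\tau$, in either of two ways:*

- *by (3); or*
- *by (2) with arbitrary sequences of neighbor counts, assuming also Gaussian noise and $\mu^4\max(n,p)\log(np)\to0$.*

*Then, with probability tending to one, no fit has the true pattern.*

For $n=p$, Gaussian noise and distinct margins, the two theorems separate updated from fixed affinities throughout
$$\frac{\log n}{n}\ll\mu^2\ll\frac1{\sqrt{n\log n}}.$$

## 5 Discussion

Affinity updates can change the order of signal that fusion biclustering requires. In our setting the gain comes from the two penalties acting together, and the updates make it permanent. The feature weights stay nearly uniform and play no part in it.

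The results have several limits.

- Theorem 1 concerns the balanced rule (3) with exactly solved proximal steps. It does not cover updates by the nearest-neighbor rule (2).
- It assumes weak signal and fixed cluster proportions, so it excludes a vanishing share of informative features.
- It says nothing about a side whose margins are all equal.
- Theorem 2 concerns the fusion pattern of a single fit. It does not rule out post-processing several fits, or building affinities directly from the margins.

Tensors are a natural next case. There the noise is shrunk by every mode's penalty and each margin by only one.

## A Results for Balanced Affinities

In Appendices A and B, the rows are partitioned into classes with proportions $\pi_k\ge\pi_0>0$.

**Lemma 1 (Points on a Line).** *Let $\sum_k\pi_km_k=0$ and $\tilde\tau>0$. Give pairs from classes $k,l$ the cost $\tilde\tau(m_k-m_l)^2$. The solution of (3) has entries $(q_{kl})_+$, where $q_{kl}=u_k+u_l-\tilde\tau(m_k-m_l)^2$, and:*

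*(i) $q_{kk}\ge\pi_0/2$ and $q_{kl}\le1/\pi_0$;*

*(ii) $\sum_l\pi_l(q_{kl})_+m_l$ is nondecreasing in $m_k$;*

*(iii) if $2\tilde\tau\max_km_k^2\le1$, then $(q_{kl})_+=1+2\tilde\tau m_km_l$.*

*Proof.* The row constraint determines each $u_i$ in (4), so $u$ is constant on classes. The constraint also gives $q_{kl}\le1/\pi_0$. For (iii), take $u_k=\frac12+\tilde\tau m_k^2$ in (4).

If $m_l\ge m_k$, then $q_{lj}-q_{kj}$ is nondecreasing in $m_j$. Hence $(q_{lj})_+-(q_{kj})_+$ changes sign at most once, from negative to positive. Its $\pi$-mean is zero, which gives (ii).

It remains to bound $q_{kk}$. Put $\varphi_j=\tilde\tau m_j^2-u_j$ and define $\varphi(x)$ by
$$\sum_j\pi_j\big(2\tilde\tau xm_j-\varphi(x)-\varphi_j\big)_+=1.$$
The epigraph of $\varphi$ is a sublevel set of a convex function, and $\varphi(m_j)=\varphi_j$. So $q_{kj}=2\tilde\tau m_km_j-\varphi_k-\varphi(m_j)$ is concave in $m_j$.

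Let $l$ maximize $q_{kl}$, so that $q_{kl}\ge1$. We may assume $q_{kl}>q_{kk}$ and, by symmetry, $m_l>m_k$. Concavity gives $q_{kj}\le q_{kk}$ when $m_j<m_k$. When $m_j\ge m_k$, we have $q_{lj}-q_{kj}\ge q_{kl}-q_{kk}>0$. Subtracting the constraints for $l$ and $k$ gives
$$0\ge\pi_l(q_{kl}-q_{kk})-(q_{kk})_+\ge\pi_0(1-q_{kk})-(q_{kk})_+.$$
Thus $q_{kk}\ge\pi_0/(1+\pi_0)$. ∎

**Lemma 2 (Row-wise Stability).** *Let $q$ and $R$ be symmetric $n\times n$ matrices, with $q_{ij}\ge\pi_0/2$ within classes and $\max_i|R_{i\cdot}|\le\epsilon$. Suppose that $(q_{ij})_+$ and $(q_{ij}+v_i+v_j+R_{ij})_+$ both have row averages one. If $\epsilon\le c(\pi_0)$, then $\|v\|_\infty\le C(\pi_0)\epsilon$.*

*Proof.* Put $y_{ij}=v_i+v_j+R_{ij}$ and $d=(q+y)_+-q_+$. The rows and columns of $d$ sum to zero, and $d_{ij}y_{ij}\ge d_{ij}^2$. Therefore
$$\langle d,y\rangle=\langle d,R\rangle\le\epsilon\langle d,y\rangle^{1/2},$$
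so $\langle d,y\rangle\le\epsilon^2$.

Within a class, $d_{ij}y_{ij}\ge\min(y_{ij}^2,\pi_0|y_{ij}|/2)$. Hence $|y_{ij}|$, and then $|v_i+v_j|$, has average $O(\epsilon)$ over pairs in each class. The identity $2v_i=(v_i+v_j)+(v_i+v_k)-(v_j+v_k)$ gives $\operatorname{av}_i|v_i|=O(\epsilon)$.

The constraint for row $i$ now yields $|\operatorname{av}_j(q_{ij}+v_i)_+-1|=O(\epsilon)$. The left side is at least $\pi_0\min(|v_i|,\pi_0/2)$. ∎

## B Results for the PALM Steps

Let $V$ minimize $f(V)+\frac12\|V-Y\|_F^2$. Its optimality condition is
$$Y_{i\cdot}-V_{i\cdot}=\eta\operatorname{av}_jP_{ij}s_{ij}+\eta H_{i\cdot},\qquad H_{\cdot\ell}=\operatorname{av}_mP'_{\ell m}s'_{\ell m}.\tag{8}$$
Here $s_{ij}=-s_{ji}$ and $|s_{ij}|\le1$, with $s_{ij}=(V_{i\cdot}-V_{j\cdot})/|V_{i\cdot}-V_{j\cdot}|$ when these rows differ. The $s'_{\ell m}$ are analogous. Pairing $(\ell,m)$ with $(m,\ell)$ shows that
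$$H\mathbf 1=0,\qquad\langle H^\top c,V^\top c\rangle\ge0\quad\text{for every }c\in\mathbb R^n.\tag{9}$$

**Lemma 3 (Averaging).** *The matrix $V$ is a convex combination of matrices obtained from $Y$ by permuting rows and columns within the connected components of the two affinity graphs.*

*Proof.* Replace each norm $|x|$ in $f$ by $(|x|^2+\epsilon)^{1/2}$. The new minimizer solves $V_\epsilon+LV_\epsilon+V_\epsilon L'=Y$ for Laplacians $L,L'$ supported on the two graphs. Thus
$$V_\epsilon=\int_0^\infty e^{-s}\,e^{-sL}\,Y\,e^{-sL'}\,ds.\tag{10}$$
Both matrix exponentials are doubly stochastic on each component. Apply Birkhoff's theorem and let $\epsilon\to0$. Strong convexity gives $V_\epsilon\to V$. ∎

Let $P^*_{ij}=1/\pi_k$ within class $k$, and $P^*_{ij}=0$ across classes. Put
$$\chi=\max_i\operatorname{av}_j|P_{ij}-P^*_{ij}|,\qquad\chi_0=\max_i\frac1n\sum_{j\notin\text{class of }i}P_{ij}\le\chi.$$
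Let $\rho(V)$ be the largest $|\cdot|$-distance from a row of $V$ to the average row of its class.

**Lemma 4 (Contraction).** *We have $\rho(V)\le\big(\rho(Y)-\eta(\frac12-3\chi)\big)_+$. Moreover, in each class the row means of $V$ lie within $\eta\chi_0$ of the interval spanned by the row means of $Y$.*

*Proof.* Suppose $\rho=\rho(V)>0$ is attained at a row value $v$ in class $J$. Let $I=\{i\in J:V_{i\cdot}=v\}$ and $c=\mathbf 1_I/\#I-\mathbf 1_J/\#J$. Then $V^\top c=\rho u$ with $|u|=1$. By (8) and (9),
$$\rho(Y)-\rho\ge\eta\sum_ic_i\operatorname{av}_jP_{ij}\langle s_{ij},u\rangle.$$
In the part from $\mathbf 1_J$, pairs inside $J$ cancel. In the part from $\mathbf 1_I$, pairs inside $I$ cancel. Pairs leaving $J$ contribute at least $-2\chi$ to the sum.

For $j\in J$, set $t_j=\langle v-V_{j\cdot},u\rangle/(2\rho)$. These numbers lie in $[0,1]$, vanish on $I$ and average to $1/2$. Also $\langle s_{ij},u\rangle\ge t_j$ for $i\in I$ and $j\in J\setminus I$. The remaining pairs therefore contribute at least $\frac12-\chi$.

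For the second claim, average (8) over the rows of a class that have the largest row mean, and take the inner product with $\mathbf 1$. Pairs among these rows cancel. Other pairs within the class contribute nonnegatively, and pairs leaving it contribute at least $-\eta\chi_0$. The smallest row mean is treated in the same way. ∎

**Lemma 5 (Feature Weights).** *Let $\lambda\le1/p$ and $\delta\le1/2$. If $\max_\ell D_\ell\le(1+\delta)\min_\ell D_\ell$ in each of the first $t$ iterations, then $|pw^t_\ell-1|\le2\delta$ for all $\ell$.*

*Proof.* Put $v_\ell=w_\ell+\lambda/2$, which has average $\bar v\le3/(2p)$. Projection onto the hyperplane $\sum_\ell w_\ell=1$ gives
$$v_\ell^+=v_\ell(1-D_\ell/\nu_2)+\operatorname{av}_m(v_mD_m)/\nu_2.$$
The last term lies between $\bar v\min D/\nu_2$ and $\bar v\max D/\nu_2$. Hence the interval $[\bar v/(1+\delta),(1+\delta)\bar v]$ is preserved. On this interval the weights are positive, so the hyperplane projection is also the simplex projection. ∎

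## C Proof of Theorem 1

We may assume that some margins differ. Let $\Gamma$ be the smallest nonzero difference between two row margins or two column margins. Let $\pi_0$ be half the smallest label probability.

Constants $c$, $C$ and those in $O(\cdot)$ depend only on the model, and **not on $\tau$**. A term $o(1)$ is bounded by a function of $(\varepsilon,\tau)$ that tends to zero with $\varepsilon$. We choose $\tau$ large and then $\varepsilon$ small.

### C.1 Preliminaries

Let $N=\Pi X\Pi$. With probability at least $1-1/(np)$, the following statements and their column versions hold.

- **(E1)** Every cluster has proportion at least $\pi_0$.
- **(E2)** Row $i$ of $X$ has mean $\mu\alpha_{z_i}+O(\varepsilon\mu)$.
- **(E3)** In every column, the average of $E$ over any row cluster is $O(\varepsilon\mu)$.
- **(E4)** $\|X\|_\circ\le C\mu$ and $\|X-N\|_{\max}\le C\mu$.
- **(E5)** $\langle N_{i\cdot},N_{j\cdot}\rangle=\mathbb 1\{i=j\}+O(\varepsilon\mu)$ for all $i,j$.

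Indeed, (6) bounds both $\mu^2$ and $\sqrt{\log(np)/\min(n,p)}$ by $\varepsilon\mu$. The statements then follow from the Hoeffding and Bernstein inequalities, a union bound, and the estimate $\|E\|_{\rm op}\le C(\sqrt n+\sqrt p+s)$, valid with probability $1-2e^{-s^2}$ (Vershynin 2018, Theorem 4.4.5). The rest of the proof is deterministic.

We use the bound
$$\max_\ell|pw^t_\ell-1|=o(1),\tag{W}$$
which Section C.5 establishes by induction on $t$. Sections C.2 and C.3 need only its weaker form with $1/10$ on the right. That form gives $\nu_1=1$, $\max\omega\le3/p^2$ and $\max\omega\le2\min\omega$.

For either norm $\|\cdot\|_{\rm rc}$ or $\|\cdot\|_\circ$, we have $\|Y\|\le(1-\min\omega)\|U^t\|+(\max\omega)\|X\|$. Lemma 3 and (7) then give
$$\|U^t\|\le2\|X\|,\qquad\|Y-U^t\|\le C\varepsilon\mu\eta.\tag{11}$$

### C.2 Amplification

A superscript $+$ denotes the next iteration. Define
$$r=\frac{\langle U,N\rangle}{|N|^2},\qquad h=\frac{\eta}{\sqrt2\,r},\qquad\theta_0=\mu,\quad\theta^+=(1+h)\theta,\qquad\xi=\tau\theta^2.$$
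Decompose the iterate as
$$U=\bar u\mathbf 1\mathbf 1^\top+r\big(\theta a\mathbf 1^\top+\theta\mathbf 1b^\top+Z\big),\qquad Z=N+\Delta,$$
where $a,b$ are centered and $Z$ is doubly centered. The definition of $r$ ensures $\langle\Delta,N\rangle=0$. Put
$$e=\|\Delta\|_{\rm rc},\qquad\psi=\|Z\|_\circ,\qquad M=\max(\|a\|_\infty,\|b\|_\infty).$$
Let $\sigma$ be the largest oscillation of $a$ or $b$ within a class. Initially $r=1$, $e=0$, $\psi\le C\mu$, $\sigma\le C\varepsilon$ and $M\le A_0:=2\|B\|_{\max}+1$.

Fix the constants
$$\xi_*=\frac{48(1+1/\pi_0)}{\Gamma^2},\qquad\xi_\flat=\frac1{54A_0^3},\qquad A=4A_0\sqrt{2\xi_*/\xi_\flat}.$$
Let $T$ be the first time at which $\xi\ge\xi_*$.

**Lemma 6 (Amplification).** *We have $T\le1/\eta$. At all times up to $T$,*
$$M\le A,\quad e\le\theta,\quad\sigma\le\tau^{-1/2},\quad\psi\le\mu^{1/4},\quad\tfrac12\le r\theta^2/\mu^2\le2,\tag{12}$$
*and the class averages of $a$ and of $b$ are ordered as the margins, with gaps at least $3\Gamma/4$. In fact $\sigma\le C/\tau$.*

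*Proof.* Assume (12) and the ordering up to some $t<T$. Then $\theta\le C\tau^{-1/2}$, and (7) gives $h\le2\varepsilon\theta^2$. Define
$$g=\min(\psi,\,e+\varepsilon\mu),\qquad\kappa=\theta^2+\xi(e+\sigma)+\tau g+\varepsilon\mu,\qquad\tilde\kappa=\kappa+e+\varepsilon\mu/\theta.$$

*Step 1: the affinities.* Let $G_{ij}=\langle Z_{i\cdot},Z_{j\cdot}\rangle$ and $\delta_i=\langle N_{i\cdot},\Delta_{i\cdot}\rangle$. Then $\sum_i\delta_i=0$ and $\|\delta\|_\infty\le(1+C\varepsilon\mu)e$. By (E5),
$$G_{ii}=1+2\delta_i+O(\theta^2+\varepsilon\mu),\qquad G_{ij}=O(e+\varepsilon\mu)\quad(i\ne j).$$
Also $|G_{i\cdot}|\le\psi|Z_{i\cdot}|$. Since $n^{-1/2}\le\varepsilon\mu$, these bounds give $|G_{i\cdot}|\le Cg$. The distances are
$$|U_{i\cdot}-U_{j\cdot}|^2=r^2\big(G_{ii}+G_{jj}-2G_{ij}+\theta^2(a_i-a_j)^2\big).\tag{13}$$

Let $\bar P$ be the $n\times n$ solution in Lemma 1, with $m_k$ the class averages of $\theta a$ and $\tilde\tau=\tau r^2/\bar d^2\le\tau$. The terms $G_{ii}+G_{jj}$ are absorbed into the potentials in (4). The remaining difference between the two cost matrices has row norms $O(\xi\sigma+\tau g)$, which is small. Lemmas 1 and 2 give
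$$\max_i|P_{i\cdot}-\bar P_{i\cdot}|\le C(\xi\sigma+\tau g),\qquad\max_{i,j}|\bar P_{ij}-1|\le C\xi.\tag{14}$$
The second bound uses Lemma 1(iii) if $2\xi A^2\le1$, and Lemma 1(i) otherwise.

*Step 2: the proximal step.* Write $V=U^+$. Suppose all distances between rows of $V$, and between its columns, are at least $r$. Then (8) reads
$$V+h(LV+VL')=Y.\tag{15}$$
Here $L$ is the Laplacian with edge weights $P_{ij}\phi_{ij}/n$, where $\phi_{ij}=\sqrt2\,r/|V_{i\cdot}-V_{j\cdot}|$. Its absolute row sums are at most 3. For a symmetric matrix, the largest absolute row sum bounds its action in $\|\cdot\|_{\rm rc}$. Lemma 3 gives $\|V-\bar u\mathbf 1\mathbf 1^\top\|_{\rm rc}\le2r$, so
$$\|V-U\|_{\rm rc}\le Chr.\tag{16}$$

To justify the supposition, scale the penalty by $s\in[0,1]$. The minimizer is continuous in $s$ and equals $Y$ at $s=0$. By (13), the distances in $U$ exceed $1.2r$. Bound (16) holds until some distance reaches $r$, and it prevents this from happening.

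Now (13) and (16) give, for $i\ne j$,
$$\phi_{ij}=1-\tfrac12(\delta_i+\delta_j)+O(\theta^2+\varepsilon\mu+|G_{ij}|).$$
Combining this with (14) yields
$$L=I-\bar P/n-\tfrac12\Pi\operatorname{diag}(\delta)\Pi+O(\kappa),\tag{17}$$
with the error measured in largest absolute row sum. It suffices here to compare off-diagonal entries, because $L$ and the explicit right side both have zero row sums. The same expansion holds for $L'$.

*Step 3: the recursions.* By (E3) and (E4), the class averages of any column of $Z$ are $O(\mu+e)$. Since $\mathbf 1^\top Z=0$, (14) gives $\|\bar PZ/n\|_{\max}\le C\xi(\mu+e)\le C\kappa$. Doubly centering (15) and using (11), (16) and (17), we obtain in $\|\cdot\|_{\rm rc}$
$$\frac{r^+}{r}Z^+=(1-2h)Z+\frac h2\big(\Pi\operatorname{diag}(\delta)Z+Z\operatorname{diag}(\delta')\Pi\big)+O(h\kappa).\tag{18}$$

The middle term is the instability described in Section 3.1. Centering does not increase column norms, and it changes each row by a vector of norm at most $\|\delta\|_\infty\psi$. Hence
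$$\|\Pi\operatorname{diag}(\delta)Z\|_{\rm rc}\le\|\delta\|_\infty(\|Z\|_{\rm rc}+\psi)\le e+C\kappa,$$
where we used $e^2\le\theta^2$ and $e\psi\le g$. Since $\sum_i\delta_i=0$, we also have
$$\langle\Pi\operatorname{diag}(\delta)Z,N\rangle=\operatorname{av}_i\delta_i(|N_{i\cdot}|^2+\delta_i)=O(\kappa).$$
The column term obeys the same bounds. Splitting (18) along $N$ and its orthogonal complement gives
$$r^+/r=1-2h+O(h\kappa),\qquad e^+\le(1+h)e+Ch\kappa.\tag{19}$$
The factor $1+h$ is the same as in the definition of $\theta$.

Next take centered row means in (15). Since $r^+\theta^+/(r\theta)=1-h+O(h\kappa)$, we get in the sup norm
$$a^+=a+h\bar Pa/n+O(h\tilde\kappa),\tag{20}$$
and likewise for $b$.

Finally, (14) and (17) show that $L$ and $L'$ have algebraic connectivity at least $1-C(\xi+\tilde\kappa)$. Apply the representation (10), with Laplacians $hL$ and $hL'$, to the doubly centered part of (15). Together with (11) and (19), this gives
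$$\psi^+\le\big(1+Ch(\xi+\tilde\kappa)\big)\psi+Ch\mu.\tag{21}$$

*Step 4: closing the induction.* All sums run over times up to $t$. From $\theta^+=(1+h)\theta$, for each fixed $q>0$,
$$\sum h\theta^q\le C_q\theta_{t+1}^q,\qquad\sum_{\theta\ge s}h\theta^{-q}\le C_qs^{-q},\qquad\sum h\le2\log(\theta_{t+1}/\mu).$$
Using (12) and $\xi_{t+1}\le2\xi_*$, we find
$$\sum h(\xi+\sqrt\xi)\le C,\qquad\sum h\tilde\kappa\le C\tau^{-1/2}+C\tau\mu^{1/4}\log(1/\mu)+C\varepsilon\le C\tau^{-1/2}.$$
We now verify each assertion at time $t+1$.

By (19), $r\theta^2/\mu^2=1+O(\tau^{-1/2})$. By (21),
$$\psi\le C\mu\big(1+\log(\theta/\mu)\big)\le C\sqrt{\mu\theta}\le\mu^{1/4}.\tag{22}$$
By (20) and Lemma 1(ii), the gaps between class averages lose at most $C\tau^{-1/2}$ in total. They start above $\Gamma-C\varepsilon$, so they stay above $3\Gamma/4$.

Since $\bar P/n$ is stochastic, Lemma 1(iii) and (20) give
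$$M^+\le M+h\min(1,2\xi M^2)M+Ch\tilde\kappa.$$
The last terms sum to at most one. While $\xi\le\xi_\flat$ and $M\le3A_0$, so do the middle terms, and hence $M\le A_0+2\le3A_0$ persists. Afterwards $M^+\le(1+h)M+Ch\tilde\kappa$, which gives $M\le A$.

It remains to bound $x=e/\theta+\sqrt\tau\,\sigma$, which starts at $o(1)$. The vector $\bar Pa$ is constant on classes, so $\sigma^+\le\sigma+Ch\tilde\kappa$. With (19), this gives
$$x^+\le x+Ch\Big(\sqrt\xi\,x+\theta+\frac{\tau g}{\theta}+\frac{\sqrt\tau\,\varepsilon\mu}{\theta}\Big).\tag{23}$$

We claim that $\sum hg/\theta=o(1)$. Fix $\Lambda>1$. Over the times with $\theta\le\Lambda\mu$, the sum of $h$ is at most $2\log(2\Lambda)$, and $g/\theta\le x+\varepsilon$. There (23) gives $x^+\le x+C\tau h(x+o(1))$, so $x=o(1)$ and these times contribute $o(1)$. By (22), later times contribute at most $C\Lambda^{-1/2}$. Since $\Lambda$ is arbitrary, the claim follows.

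The discrete Gronwall inequality applied to (23) now gives $x\le C\theta_{t+1}+o(1)\le C\tau^{-1/2}$. Thus $e\le\theta$ and $\sigma\le C/\tau$, which closes the induction.

Finally, (19) gives $r^+\le r-\eta$, while $r$ stays positive. Hence $T\le1/\eta$. ∎

### C.3 Exact Fusion

Suppose there are at least two row classes. The arguments in this subsection and the next apply equally to columns.

From now on, $r$ and $\theta$ denote their values at time $T$. Thus $\xi_*\le\tau\theta^2\le2\xi_*$, $r=o(1)$ and $\eta=o(r)$. Put $T_1=T+\lceil12r/\eta\rceil\le2/\eta$. For $T\le t\le T_1$, Lemmas 3 and 6 and (11) give
$$\|U^t-\bar u_T\mathbf 1\mathbf 1^\top\|_{\rm rc}\le1.1r,\qquad\|\Pi U^t\Pi\|_\circ=o(r).\tag{24}$$
In particular $\bar d^2\le3r^2$ and $\rho(U^T)\le3r$.

Let $m_i$ be the mean of row $i$ of $U^t$. Assume inductively that, in each class, these means have stayed within $r\theta/\tau$ of the interval they spanned at time $T$. By Lemma 6, $|m_i-m_j|$ is at most $Cr\theta/\tau$ within classes and at least $\Gamma r\theta/4$ across them. Hence $\bar d^2\ge c(r\theta)^2$.

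Set $q_{ij}=1/\pi_k$ within class $k$. Across classes $k\ne l$, set
$$q_{ij}=\frac1{2\pi_k}+\frac1{2\pi_l}-\frac{\tau(m_i-m_j)^2}{\bar d^2}\le\frac1{\pi_0}-\frac{\xi_*\Gamma^2}{48}=-1.$$
Then $q_+=P^*$ and $P_{ij}=(q_{ij}+v_i+v_j+R^{(1)}_{ij}+R^{(2)}_{ij})_+$ for some $v$. Here $R^{(1)}$ is $2\tau/\bar d^2$ times the matrix of inner products between rows of $\Pi U^t\Pi$, so its row norms are $o(1)$ by (24). The matrix $R^{(2)}$ is $O(1/\tau)$ within classes and zero across them.

Lemma 2 gives $\|v\|_\infty\le C/\tau$, and so $\chi\le C/\tau$. Across classes $P_{ij}\le|R^{(1)}_{ij}|$, so $\chi_0=o(1)$. By Lemma 4 and (11), each interval of row means widens by $o(\eta)$ per step, and by $o(r)$ in total. This closes the induction.

The same lemma gives $\rho(U^{t+1})\le(\rho(U^t)-\eta/4)_+$. Therefore $\rho(U^{T_1})=0$.

### C.4 Persistence

Let $\bar\omega=\operatorname{av}_\ell\omega_\ell$. By (W), (11) and (E4),
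$$Y=(1-\bar\omega)U^t+\bar\omega\tilde X\quad\text{for some }\tilde X\text{ with }\|\tilde X-X\|_\circ=o(\mu).\tag{25}$$
Define $S_{T_1}=r\theta$ and $S_{t+1}=(1-\bar\omega)S_t+\bar\omega\mu$.

For classes $J,J'$, where $J$ has the larger margin, put $c=\mathbf 1_J/\#J-\mathbf 1_{J'}/\#J'$. Note that $|Q^\top c|\le C\|Q\|_\circ$ for every matrix $Q$. We show that for all $t\ge T_1$ and all such pairs,
$$\rho(U^t)=0,\qquad\langle(U^t)^\top c,\mathbf 1\rangle\ge\Gamma S_t/4,\qquad|(U^t)^\top c|\le C_1S_t,\tag{26}$$
where $C_1$ does not depend on $\tau$. At time $T_1$, this follows from Section C.3, the bound $M\le A$ and (24).

If (26) holds, the costs in (3) vanish within classes. Across classes they are at least $\tau\Gamma^2/(16C_1^2)\ge1/\pi_0$. So $P=P^*$ by (4), and Lemma 4 with (11) gives $\rho(U^{t+1})=0$.

Since no edges cross classes, $c$ annihilates the row term in (8). By (9), the proximal step preserves the mean of $Y^\top c$ and does not increase its norm. By (E2) and (E4), the vector $\tilde X^\top c$ has mean at least $\Gamma\mu/2$ and norm at most $C\mu$. Thus (25) carries (26) to time $t+1$. This proves (a) and (b), subject to (W).

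### C.5 The Weights and Convergence

Each estimate on $U^{t+1}$ above uses only $w^0,\dots,w^t$. By Lemma 5, (W) follows once the columns of $X-U^{t+1}$ are shown to have equal norms up to a factor $1+o(1)$, uniformly in $t$.

In the initial steps, while $\theta_t\le\sqrt\mu$, (17) gives $L=\Pi+o(1)$, and likewise for $L'$. By (15), each such step subtracts $\sqrt2\,\eta(N+o(1))$ in $\|\cdot\|_{\rm rc}$. Hence
$$X-U^{t+1}=\sqrt2\,\eta(t+1)(N+o(1)),$$
and (E5) gives the claim.

At later times it suffices to show that every column of $U^t$ has norm $o(1)$, because $|X_{\cdot\ell}|=1+O(\mu)$. Up to $T_1$, this follows from (12), (24) and $|\bar u|\le\|U^t\|_\circ\le C\mu$. After $T_1$, at least one side is fused into its classes.

- If the columns are fused, then $|U^t_{\cdot\ell}|\le C\|U^t\|_\circ\le C\mu$.
- If the rows are fused, then by (E3) the class averages of each column of $Y$ are bounded by $\max(\|U^t\|_{\max},C\mu)$. Lemma 3 with $P=P^*$ gives the same bound for $\|U^{t+1}\|_{\max}$. At the start, $\|U^{T_1}\|_{\max}\le C\|U^{T_1}\|_{\rm rc}=o(1)$.

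These bounds do not depend on the rate in (W), so the induction is complete.

For (c), both affinity matrices are constant after $T_1$, and the algorithm is then ordinary PALM. We use Theorem 1 of Bolte et al. (2014) in the following form. Let the objective be semialgebraic and a sum of two nonnegative, proper, lower semicontinuous block terms and a nonnegative $C^2$ coupling. Let each step parameter be twice a Lipschitz constant of the corresponding partial gradient, with these constants bounded above and away from zero. Then every bounded PALM sequence converges to a stationary point.

Our objective has this form, $\nu_1/2$ and $\nu_2/2$ are such constants, and (11) gives boundedness. Since $S_t\to\mu$, (26) keeps distinct classes apart in the limit. The proximal step preserves block sums, so $(X-U^\infty)\Omega^\infty$ sums to zero on every block. This identifies $U^\infty$ as the weighted block average, and (E3) gives the error bound. ∎

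## D Proofs of the Lower Bounds

*Proof of Proposition 1.* By symmetry, assume $p\ge n$. Reveal $\mu B$ and the row labels. The column labels then pose $p$ independent testing problems, whose mean vectors are within Euclidean distance $2\|B\|_{\max}\mu\sqrt n$ of one another. Since $\mu^2n\le2c\log p$, each problem has Bayes error at least $p^{-1/2}$ when $c$ is small and $p$ is large. Allowing for relabeling, the probability of success is at most $K'!\,(1-p^{-1/2})^p$, which tends to zero. ∎

*Proof of Theorem 2(a).* Work on (E1)–(E5), and suppose a fit $U$ has the true pattern. Rescale the objective to the form $f(U)+\frac12\|X-U\|_\omega^2$, where
$$\langle Q,Q'\rangle_\omega=\sum_\ell\omega_\ell\langle Q_{\cdot\ell},Q'_{\cdot\ell}\rangle,\qquad\sum_\ell\omega_\ell=1.$$
Write $f=f_{\rm r}+f_{\rm c}$ as weighted sums of normalized distances, with total weights $\gamma_{\rm r}$ and $\gamma_{\rm c}$. Since $f$ is a seminorm, optimality gives
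$$\langle X-U,Q\rangle_\omega\le f(Q)\ \text{ for all }Q,\qquad\text{with equality at }Q=U.\tag{27}$$

Let $\bar X$ average each column of $X$ within row clusters. Then $\|\bar X\|_{\max}\le C\mu$, and $X-\bar X$ is orthogonal to every matrix that is constant on row clusters.

Taking $Q=U$ in (27) gives $\langle\bar X-U,U\rangle_\omega\ge0$. Hence $\|\bar X-U\|_\omega\le\|\bar X\|_\omega\le C\mu$. Taking $Q=X-\bar X$ gives $\frac12\le C(\gamma_{\rm r}+\gamma_{\rm c})$, so one of the two total weights is at least $c$.

Suppose $\gamma_{\rm r}\ge c$, and put $W=\Pi U\ne0$. All rows of $U-W$ are equal, and averaging rows does not increase column distances. Thus $f(U-W)\le f_{\rm c}(U)$, and (27) gives
$$f_{\rm r}(U)\le\langle X-U,W\rangle_\omega=\langle\bar X-U,W\rangle_\omega\le C\mu\|W\|_{\max}.$$
On some column cluster, the $K$ values of $U$ span at least $\|W\|_{\max}$. Split the row clusters at the largest gap between these values. Rows on opposite sides are at distance at least $\sqrt{\pi_0}\,\|W\|_{\max}/K$. If the row graph has leakage $\zeta$, it follows that $f_{\rm r}(U)\ge c\zeta\|W\|_{\max}$. Therefore $\zeta\le C\mu$.

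If instead $\gamma_{\rm c}\ge c$, the same argument with $W=U\Pi$ bounds the column leakage. ∎

*Proof of Theorem 2(b).* By (a), it suffices to bound the leakages away from zero. We treat the rows.

For (3), apply Lemma 2 with one class, $q\equiv1$ and $R_{ij}=2\tau\langle X_{i\cdot},X_{j\cdot}\rangle/\bar d^2$. By (E4), $|R_{i\cdot}|\le C\tau\mu$. Hence $\max_i|P_{i\cdot}-\mathbf 1|\to0$, which gives the bound.

For (2), the kernel factors are equal up to $1+o(1)$, by (E4) and (E5). It therefore suffices to show that a fixed fraction of the $nk$ directed neighbor edges crosses each split. We compare with the neighbor graph of $E$.

With probability tending to one, all $\|E_{i\cdot}\|_2^2\le2p$ and all distances $\|E_{i\cdot}-E_{j\cdot}\|_2$ exceed $\sqrt p$. Moreover, each differs from $\|X_{i\cdot}-X_{j\cdot}\|_2$ by at most
$$\delta=C\big(\mu^2\sqrt p+\mu\sqrt{\log(np)}\big).$$
The assumptions give $\delta\sqrt{\log n}\to0$. Let $d_k$ be the $k$th smallest noise distance from row $i$. Every neighbor of $i$ in $X$ then has noise distance at most $sd_k$, where $s=1+2\delta/\sqrt p$.

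Condition on $E_{i\cdot}=x$ with $\|x\|_2^2\le2p$. Let $\mathsf F$ be the distribution function of $\|x+y\|_2$ for $y\sim N(0,I_p)$. The log density ratio of $N(x/s,I/s^2)$ to $N(x,I)$ at the point $(x+y)/s$ is
$$p\log s-\tfrac12(1-s^{-2})\|y\|_2^2-\frac{s-1}{s^2}x^\top y+\frac{(s-1)^2}{2s^2}\|x\|_2^2.$$
With probability at least $1-n^{-3}$, this is at most $C(\delta\sqrt{\log n}+\delta^2)$. Hence $\mathsf F(sd)\le(1+o(1))\mathsf F(d)+n^{-3}$, uniformly in $d$.

The $n-1$ values of $\mathsf F$ at the noise distances are independent uniforms. Their $k$th smallest value $v=\mathsf F(d_k)$ exceeds $n^{-2}$ with probability at least $1-1/n$. In that case $\mathsf F(sd_k)\le(1+\epsilon_n)v$ for a deterministic $\epsilon_n\to0$. For $k<n-1$, the expected number of these uniforms in $(v,(1+\epsilon_n)v]$ is at most
$$(n-1-k)\,\epsilon_n\,\mathbb E\frac v{1-v}=\epsilon_nk.$$
For $k=n-1$ the two graphs coincide. By Markov's inequality, they differ in a fraction of their edges that tends to zero in probability.

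The graph of $E$ is independent of the labels. Let $Q$ be its directed adjacency matrix divided by $k$. For a given split, let $\iota_i$ indicate the side of row $i$, and put $\pi=\mathbb E\iota_i$ and $y=Q\iota$. The crossing fraction is
$$\operatorname{av}_i\big[\pi(1-y_i)+(1-\pi)y_i\big]+\operatorname{av}_i(\iota_i-\pi)(1-2y_i).$$
The first term is at least $\min(\pi,1-\pi)$. The second is a linear form plus an off-diagonal quadratic form in the independent centered variables $\iota_i-\pi$. It has mean zero and variance $O(1/n+\|Q\|_F^2/n^2)=O(1/n)$. A union bound over the finitely many splits finishes the proof. ∎
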